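\documentclass[10pt,onecolumn,prx]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Thermodynamic Networks of Fixed Size:\\ How Many Reservoirs Does Universal Approximation Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Thermodynamic networks compute by relaxing to a non-equilibrium steady state. Lipka-Bartosik \emph{et al.} showed that they approximate any continuous function, using a number of reservoirs that depends on the function and on the accuracy. We remove this dependence. For $d$ inputs, $d+1$ hidden reservoirs suffice for every target, every accuracy and any number of outputs. All edges obey the second law, and the steady state is unique and attracts every initial condition. The edges can be built from quantum dots in parallel, at any positive temperature. We also prove that the number of reservoirs is optimal up to an asymptotic factor of two. With fewer than $\lfloor d/2\rfloor$ unclamped reservoirs, there is a smooth target on which no network does better than a constant, whatever its graph and current laws. This cost comes from autonomy: if the network may be reset before each computation, one unclamped reservoir is enough.
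\end{abstract}

\maketitle

\section{Introduction}

A driven system that settles into a steady state has balanced all of its currents, and the potentials at which it does so depend on the drive. Lipka-Bartosik \emph{et al.}~\cite{LB} turned this into a model of computation. Their \emph{thermodynamic networks} consist of reservoirs that exchange a conserved quantity through nonlinear channels. Their main theorem says that negative differential conductance (NDC) makes these networks universal approximators. The proof spends one reservoir on each neuron of a network supplied by Hornik's theorem~\cite{Hornik}, so it gives no bound on the number of reservoirs. It also leaves open whether the steady state is unique and whether the dynamics reaches it.

Related results exist for other physical systems. They cover circuits with diodes and amplifiers~\cite{SM}, monotone resistors, which approximate the monotone shift-equivariant maps~\cite{vW}, passive circuits with a differential readout (see~\cite{Haber}), and analogue networks with trainable nonlinear connections~\cite{Vid}. To our knowledge, none of these gives a number of nodes that is independent of the accuracy. Such bounds are known for abstract feedforward networks, starting from Kolmogorov's superposition theorem~\cite{Kol,Kur,MP,Yar,CWW}. There a signal travels in one direction and costs its sender nothing. A transport channel, by contrast, acts on both of its ends and carries current only downhill.

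In this work we determine the number of reservoirs needed for universality up to a constant factor. Let $n_{\min}(d)$ be the least number of unclamped reservoirs, output included, with which every continuous $f:[0,1]^d\to\R$ can be computed to every accuracy. Our central result is
\begin{equation}\label{eq:main}
\lfloor d/2\rfloor\;\le\; n_{\min}(d)\;\le\; d+2 .
\end{equation}
The upper bound is attained on one fixed graph with passive, antisymmetric edges, and also on the quantum-dot platform of Ref.~\cite{LB}. The lower bound allows any graph, including feedback loops, and arbitrary current laws chosen after the target and the accuracy are known.

The closest earlier lower bounds do not apply in this generality. Sternfeld's theorem~\cite{Ste} concerns exact superpositions with inner functions fixed in advance. Abelson's bound on information transfer~\cite{Abe} concerns exact computation and rests on the rank of a matrix of derivatives, which uniform approximation does not control. We keep Abelson's division of the inputs into two groups, and replace the rank argument by a topological one.

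\section{Thermodynamic networks}

\subsection{Network structure and dynamics}

We use the model of Ref.~\cite{LB}. Each node $\alpha$ of a finite graph is a reservoir with potential $\mu_\alpha$. An edge carries a current $I_{\alpha\beta}(\mu_\alpha,\mu_\beta)=-I_{\beta\alpha}(\mu_\beta,\mu_\alpha)$ from $\alpha$ to $\beta$, which is locally Lipschitz unless stated otherwise. Input reservoirs are clamped at $x_1,\dots,x_d$, and reference reservoirs at constants. The other $n$ reservoirs are \emph{free} and obey
\begin{equation}\label{eq:dyn}
C_\alpha\dot\mu_\alpha=-\sum_\beta I_{\alpha\beta}(\mu_\alpha,\mu_\beta),\qquad C_\alpha>0 .
\end{equation}
Write $V=\mu_\alpha-\mu_\beta$ for the bias. An edge is \emph{passive} if $VI_{\alpha\beta}\ge0$, which is the second law at uniform temperature. It is \emph{antisymmetric} if its current is an odd function of $V$ alone.

\subsection{Computing via equilibration}

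A network \emph{computes $f:K\to\R^m$ to accuracy $\delta$} if, for every $x\in K$, it has a globally asymptotically stable steady state $\mu^\star(x)$, and its $m$ output reservoirs satisfy
\begin{equation}\label{eq:readout}
\left|\frac{\mu^\star_o(x)-b}{\nu}-f_o(x)\right|<\delta,\qquad o=1,\dots,m .
\end{equation}
As in Ref.~\cite{LB}, the readout has an offset $b$ and a scale $\nu>0$ that do not depend on $x$. Global stability means that the device is autonomous. When the input changes, it finds the new answer from whatever state it was left in.

\subsection{Universal approximation at fixed size}

Theorem~\ref{thm:upper} of Appendix~\ref{app:upper} shows that $d+1$ hidden reservoirs compute any continuous map on a compact subset of $\R^d$ to any accuracy. This construction has direct edges from the inputs to the outputs. In the three-layer architecture of Ref.~\cite{LB}, which has no such edges, $2d+1$ hidden reservoirs suffice. In both cases the inputs are applied without rescaling, and NDC occurs only on edges that end at an output.

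\textit{Proof sketch.} The edges entering a hidden reservoir have staircase characteristics, so its potential normally labels the grid cell that contains $x$. As in Kolmogorov's construction~\cite{Kol,Kur}, different hidden reservoirs use shifted grids. Each one pulls the output towards the value of $f$ on its cell with a saturating current. The output therefore takes a majority vote, much like the median used in Ref.~\cite{Lu}. A hidden reservoir can vote wrongly only while some input crosses one of its steps, and at most $d$ do so at once. This gives $2d+1$.

The saving of $d$ reservoirs comes from back-action. During a crossing the edge is so conductive that it pins the hidden potential to that one input. The wrong vote is then a function of that input alone, and a direct edge cancels it. The correct votes also dominate in slope, which makes the steady state unique.

Our assumption on the edges differs from that of Ref.~\cite{LB}. There the differential conductance can be prescribed at an operating point, while here a passive characteristic is prescribed on an interval. Section~\ref{sec:dots} shows that quantum dots provide this freedom.

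\subsection{The minimal number of reservoirs}

Theorem~\ref{thm:lower} of Appendix~\ref{app:lower} gives a smooth $f:[0,1]^d\to[-1,1]$ that cannot be computed with error below $1$ unless at least $\lfloor d/2\rfloor$ free reservoirs are adjacent to the inputs. Further reservoirs behind these do not help, and neither does a nonlinear readout of all free potentials. Below this threshold, the functions that can be computed to every accuracy form a nowhere dense set.

\textit{Proof sketch.} Split the input into halves $u$ and $v$, and suppose that $k$ free reservoirs touch the inputs. At fixed potentials, $u$ is felt only through $k$ injected currents. If $u$ has more than $k$ coordinates, some connected set of values of $u$ crosses the cube without changing these currents. The same holds for $v$. The main step is to make both events happen at the same potentials, with currents that balance. One state is then steady on a whole product of two large connected sets, whereas a generic target is constant on no such product.

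The bound counts an error in any steady state. It fails if only the state reached from one prepared initial condition has to be correct. Proposition~\ref{prop:reset} shows that a single free reservoir is then universal in every dimension.

\section{Physical realization with quantum dots}\label{sec:dots}

The quantum dot of Ref.~\cite{LB}, placed between reservoirs at a common temperature $T>0$, carries the current
\begin{equation}\label{eq:dot}
I=\gamma\,\big[n_F(a+\lambda V-\mu_\alpha)-n_F(a+\lambda V-\mu_\beta)\big],\qquad n_F(E)=\frac1{1+e^{E/k_BT}} .
\end{equation}
Here $\gamma>0$ is the tunnel coupling, $a$ the bare level and $\lambda$ the electrostatic shift. For large $\lambda$ the dot conducts only near the bias $-a/\lambda$. Dots in parallel can therefore trace out any smooth passive characteristic. Theorem~\ref{thm:dots} of Appendix~\ref{app:dots} shows that our result, including global stability, holds when every edge consists of finitely many such dots.

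The number of dots cannot also be fixed, by an argument of Macintyre and Sontag~\cite{MS}. For a given graph and number of dots, the sets of inputs with positive readout form a family definable in the real exponential field. This field is o-minimal~\cite{Wil}, and a definable family in an o-minimal structure has finite Vapnik--Chervonenkis dimension~\cite{Las}. Such networks therefore miss some sign pattern on every sufficiently large finite set of inputs.

\section{Conclusions}

Universal autonomous computation of a function of $d$ variables takes $\Theta(d)$ reservoirs, whatever the accuracy. Accuracy is paid for in the channels and in the readout. The number of dots, their electrostatic shifts and the gain $1/\nu$ all grow in our construction, and we do not treat fluctuations. We have not closed the factor of two in Eq.~\eqref{eq:main}. It would also be interesting to know whether the enzymatic channels of Ref.~\cite{LB} allow a construction of fixed size.

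\appendix
\section*{Supplementary Information}

\section{Universal Approximation Theorem at Fixed Size}\label{app:upper}

\subsection{Setting and assumptions}

\noindent\textbf{Architecture.} There are $d$ inputs, $N$ hidden reservoirs, $m$ outputs and two references. Each hidden reservoir is joined to every input, to every output and to the first reference. Each output is joined to the second reference. We treat two variants together:
\begin{itemize}
\item $\chi=0$: $N=2d+1$, and there are no other edges.
\item $\chi=1$: $N=d+1$, and every input is also joined to every output.
\end{itemize}

\noindent\textbf{Constants.} Fix a compact $K\subset\R^d$, a continuous $f:K\to\R^m$ and $\delta>0$. By shifting the zero of potential and rescaling the readout, we may assume that $K\subset[2,L]^d$, $|f_o|\le1$ and $\delta\le1$. Extend $f$ to a uniformly continuous map $\R^d\to[-1,1]^m$. Put
\[
D=N+\chi d,\qquad Y=12D,\qquad \kappa=\frac1{6N},\qquad \delta'=(1-2\kappa)\delta .
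\]
Choose $\ell\in(0,1]$ such that $|x-x'|_\infty\le3\ell$ implies $|f(x)-f(x')|_\infty\le\kappa\delta$, and an integer $M$ with $(M-1)\ell>L$. Let $\rho=\ell/(5N)$ and $\eta=\rho/M^d$. The \emph{thresholds}
\[
t_{jq}=(q+j/N)\,\ell,\qquad j=0,\dots,N-1,\quad q=1,\dots,M-1,
\]
are at mutual distance at least $5\rho$. The \emph{labels}
\[
c(r)=\eta\sum_{i=1}^dM^{i-1}r_i,\qquad r\in\{0,\dots,M-1\}^d,
\]
are distinct multiples of $\eta$ in $[0,\rho-\eta]$. Three small positive parameters remain. They are chosen in the order $\nu$, $w$, $\varepsilon$, with $w\le\rho$ and $2m\varepsilon\le\eta$.

\medskip
\noindent\textbf{Current laws.} Fix three smooth functions:
\begin{itemize}
\item a nondecreasing step $\vartheta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$;
\item a bump $\psi$ with values in $[0,1]$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$;
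\item an odd $\sigma$ with $0\le\sigma'\le1$, $\sigma(t)=t$ for $|t|\le1-\kappa$, and $\sigma(t)=1$ for $t\ge2$.
\end{itemize}
Choose $\nu$ with $\nu Y\le\eta/4$ and $\nu\delta\sup|\psi'|\le\eta$, and define
\[
\phi_o(t)=\sum_r\psi\Big(\frac{t-c(r)}\eta\Big)\,\sigma\Big(\frac{f_o(\ell r)+(t-c(r))/\nu}{\delta}\Big),
\qquad \bar\phi_o(t)=\sum_{j,q}\phi_o(t-t_{jq}).
\]
The terms of $\phi_o$ have disjoint supports inside $(-\rho,\rho)$. For $|t-c(r)|\ge\eta/4$ the argument of $\sigma$ has modulus at least $Y-1>2$, so this factor is locally constant wherever the bump differs from $1$. Hence
\begin{equation}\label{eq:phi}
|\phi_o|\le1,\qquad|\phi_o'|\le\frac1{\nu\delta},\qquad
\phi_o\big(c(r)-\nu y\big)=\sigma\Big(\frac{f_o(\ell r)-y}\delta\Big)\quad\text{for }|y|\le Y .
\end{equation}
The two bounds also hold for $\bar\phi_o$, whose terms have disjoint supports. Define the staircases $A_j(V)=\sum_q\vartheta\big((V-t_{jq})/w\big)$. For $V\ge0$ the currents are
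\begin{align*}
\text{input }i\to\text{hidden }j:&\quad \eta M^{i-1}A_j(V),\\
\text{hidden }j\to\text{reference at }0:&\quad V,\\
\text{hidden }j\to\text{output }o:&\quad \varepsilon\,\vartheta(V)\,[1+\phi_o(V-2)],\\
\text{input }i\to\text{output }o\ \ (\text{if }\chi=1):&\quad \varepsilon\,\vartheta(V)\,[1-\bar\phi_o(V-2)],\\
\text{output }o\to\text{reference at }-2-4\nu D:&\quad \varepsilon V/(4\nu).
\end{align*}
We extend them as odd functions. All of them are then smooth, passive and antisymmetric, and the first two are nondecreasing. Small $\varepsilon$ is the weak-coupling regime used in Refs.~\cite{LB,SM}.

\medskip
\noindent\textbf{Steady-state equations.} Denote the hidden potentials by $h_j$ and the output potentials by $-2+\nu y_o$. In a steady state, the current to each reference equals a sum of bounded currents. This gives
\[
|h_j|\le\eta(M^d-1)+2m\varepsilon\le\rho,\qquad |y_o/4+D|\le2D .
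\]
Thus every steady state lies in the box $|h_j|\le\frac12$, $|y_o|\le Y$. In this box every nonlinear edge has bias at least $1$, and the balance conditions read
\begin{align}
H_j(x,h_j)&:=\eta\sum_iM^{i-1}A_j(x_i-h_j)-h_j=\varepsilon\sum_o\big[1+\phi_o(h_j-\nu y_o)\big],\label{eq:H}\\
S_o(x,h,y_o)&:=\sum_j\phi_o(h_j-\nu y_o)-\chi\sum_i\bar\phi_o(x_i-\nu y_o)-\frac{y_o}4=0 .\label{eq:S}
\end{align}
We have $\partial H_j/\partial h_j\le-1$ and $H_j(x,0)\ge0>H_j(x,\rho)$. So $H_j(x,\cdot)$ has a unique zero $h_j^0(x)$, which lies in $[0,\rho)$.

\subsection{Theorem and Proof}

\begin{theorem}[Universal approximation at fixed size]\label{thm:upper}
Fix either of the two graphs above, with arbitrary positive capacities. For every compact $K\subset\R^d$, every continuous $f:K\to\R^m$ and every $\delta>0$, there are reference potentials and smooth, passive, antisymmetric current laws with which the network computes $f$ to accuracy $\delta$. For each $x\in K$, every trajectory converges exponentially to the steady state.
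\end{theorem}

Two lemmas describe the network when the outputs do not load the hidden layer.

\begin{lemma}\label{lem:pin}
Fix $x\in K$. Call the hidden reservoir $j$ \emph{pinned by input $i$} if $0\le x_i-t_{jq}-h_j^0\le w$ for some $q$.
\begin{enumerate}
\item[(i)] If $j$ is not pinned, then $h_j^0=c(r)$ for some $r$ with $|x-\ell r|_\infty\le3\ell$.
\item[(ii)] Each input pins at most one reservoir. If $i$ pins $j$ through the threshold $t_{jq}$, then $\bar\phi_o(x_i-\nu y)=\phi_o(x_i-t_{jq}-\nu y)$ for $|y|\le Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every step in $A_j(x_i-h_j^0)$ equals $0$ or $1$. The sum is therefore the number $r_i$ of thresholds $t_{jq}$ below $x_i-h_j^0$, and $H_j=0$ gives $h_j^0=c(r)$. Since $0<x_i-h_j^0\le L<t_{j,M-1}$, we have $r_i\ell\le x_i-h_j^0\le(r_i+2)\ell$. Now use $0\le h_j^0\le\ell$.

(ii) Pinning implies $|x_i-t_{jq}|\le2\rho$, so all other thresholds are at distance at least $3\rho$ from $x_i$. They cannot cause pinning. They do not contribute to $\bar\phi_o(x_i-\nu y)$ either, because $\nu Y\le\rho$.
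\end{proof}

\begin{lemma}\label{lem:vote}
For sufficiently small $w$, and for all $x\in K$ and all $o$, the function $s(y)=S_o(x,h^0(x),y)$ on $[-Y,Y]$ satisfies
\[
s\ge\tfrac18\ \text{ if }y\le f_o(x)-\delta',\qquad
s\le-\tfrac18\ \text{ if }y\ge f_o(x)+\delta',\qquad
s'\le-1\ \text{ if }|y-f_o(x)|\le\delta' .
\]
\end{lemma}

\begin{proof}
Let $p$ reservoirs be pinned, and select a pinning input for each. The selected inputs are distinct, so $p\le d$. Put $g=N-p$ and $\tau=(f_o(x)-y)/\delta$. By Lemma~\ref{lem:pin}(i) and Eq.~\eqref{eq:phi}, each of the $g$ unpinned reservoirs contributes a \emph{vote} $\sigma(\tau+e_j)$ to Eq.~\eqref{eq:S}, where $|e_j|\le\kappa$ and $e_j$ does not depend on $y$.

If $\chi=0$, the sums in Eq.~\eqref{eq:S} contain $p\le g-1$ other terms. If $\chi=1$, pair each pinned reservoir with its selected input. By Lemma~\ref{lem:pin}(ii) the pair contributes
\[
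\phi_o(h_j^0-\nu y)-\phi_o(x_i-t_{jq}-\nu y).
\]
This has modulus at most $w\sup|\phi_o'|$, and its $y$-derivative has modulus at most $w\nu\sup|\phi_o''|$. Since $\phi_o$ does not depend on $w$, we can choose $w$ so that the sum over all pairs, and its derivative, have modulus at most $\frac18$. The unpaired inputs give $d-p=g-1$ other terms.

In both variants there are thus at most $g-1$ other terms. By Eq.~\eqref{eq:phi}, each is bounded by $1$ and has $y$-derivative bounded by $1/\delta$.

If $\tau\ge1-2\kappa$, every vote is at least $1-3\kappa$, and $y\le1$. Hence
\[
s\ge g(1-3\kappa)-(g-1)-\tfrac14-\tfrac18\ge\tfrac18 .
\]
The case $\tau\le-(1-2\kappa)$ is symmetric. If $|\tau|\le1-2\kappa$, every vote lies in the linear range of $\sigma$, so
\[
s'\le-\frac g\delta+\frac{g-1}\delta-\frac14+\frac18\le-1 .\qedhere
\]
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:upper}.} Fix $w$ as in Lemma~\ref{lem:vote}. All estimates below are uniform in $x\in K$ and $y\in[-Y,Y]^m$.

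\medskip\noindent\textbf{Step 1.} We eliminate the hidden potentials. For small $\varepsilon$, the left side of Eq.~\eqref{eq:H} minus the right side has $h_j$-derivative at most $-\frac12$, and it changes sign on $[-\frac12,\frac12]$. So there is a unique solution $h(x,y)$. It is smooth in $y$, with $h-h^0=O(\varepsilon)$ and $\partial_yh=O(\varepsilon)$. Steady states correspond exactly to the zeros in $[-Y,Y]^m$ of the map $\hat S$ with components $S_o(x,h(x,y),y_o)$. As a function of $y$, this map is within $O(\varepsilon)$ in the $C^1$ norm of the map with components $S_o(x,h^0(x),y_o)$.

\medskip\noindent\textbf{Step 2.} By Lemma~\ref{lem:vote}, for small $\varepsilon$ all zeros of $\hat S$ lie in the cube $|y-f(x)|_\infty\le\delta'$. On this cube the symmetric part of $\partial_y\hat S$ has eigenvalues at most $-\frac12$. Integrating along segments gives
\[
(\hat S(y)-\hat S(y'))\cdot(y-y')\le-\tfrac12|y-y'|^2 .
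\]
So there is at most one steady state, and it satisfies Eq.~\eqref{eq:readout} with $b=-2$. The Jacobian of Eqs.~\eqref{eq:H}--\eqref{eq:S} is invertible there, since both its hidden block and the Schur complement $\partial_y\hat S$ are invertible.

\medskip\noindent\textbf{Step 3.} Consider the co-content~\cite{Mil}
\[
E_x(\mu)=\sum_{\text{edges}}\int_0^{\mu_\alpha-\mu_\beta}I_{\alpha\beta}(V)\,dV .
\]
Equation~\eqref{eq:dyn} reads $C_\alpha\dot\mu_\alpha=-\partial E_x/\partial\mu_\alpha$. Every term of $E_x$ is nonnegative, and the linear reference edges make $E_x$ tend to infinity with $|\mu|$. So $E_x$ has a minimum. By Step 2 this is its only critical point, and the Hessian there is invertible, hence positive definite. Therefore $E_x$ is a proper strict Lyapunov function. The steady state is globally asymptotically stable, and the convergence is exponential. \hfill$\square$

\section{Lower Bound on the Number of Reservoirs}\label{app:lower}

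\subsection{Setting and assumptions}

\noindent\textbf{Architecture.} The graph is arbitrary, and $x\in[0,1]^d$ with $d\ge2$. Of the $n$ free reservoirs, $k$ are adjacent to an input.

\medskip\noindent\textbf{Assumptions.} We need only one of the following.
\begin{description}
\item[(A1)] All currents are continuous and passive.
\item[(A2)] All currents are locally Lipschitz, and each input has exactly one steady state, which is asymptotically stable.
\end{description}

\noindent\textbf{Steady-state equations.} Let $s=\lfloor d/2\rfloor$ and $U=[0,1]^s$. Write $x=(u,v)\in U\times U$, fixing the last input at $0$ if $d$ is odd. List first the $k$ reservoirs adjacent to inputs. The net currents into the free reservoirs then have the form
\begin{equation}\label{eq:J}
J(u,v,\mu)=\big(P(u,\mu)+Q(v,\mu),\;R(\mu)\big)\in\R^k\times\R^{n-k},
\end{equation}
with $P,Q,R$ continuous. Steady states are the zeros of $J(u,v,\cdot)$.

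A \emph{crossing} is a compact connected subset of $U$ that meets two opposite faces. We use three standard facts.
\begin{description}
\item[(F1)] The crossings form a compact set in the Hausdorff metric~\cite{Nad}.
\item[(F2)] If no connected subset of a compact metric space meets both of two closed sets, then the space splits into two disjoint compact sets that contain one each~\cite{Nad}.
\item[(F3)] An asymptotically stable zero of a locally Lipschitz vector field on $\R^n$ has index $(-1)^n$~\cite{KZ}.
\end{description}

\subsection{Theorem and Proof}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a smooth $f:[0,1]^d\to[-1,1]$ with the following property. For every network with $k<\lfloor d/2\rfloor$ that satisfies \emph{(A1)} or \emph{(A2)}, and every readout $\mathcal R:\R^n\to\R$, some input $x$ has a steady state $\mu$ with
\[
|\mathcal R(\mu)-f(x)|\ge1 .
\]
For every $f$ in an open dense subset of $C([0,1]^d)$, the same holds with $1$ replaced by a positive constant that depends only on $f$.
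\end{theorem}

We first prove four lemmas. Cohomology has coefficients in $\mathbb Z_2$. A map $e:X\to\R^j$ without zeros on $E\subset X$ defines a class $[e]\in H^j(X,E)$, the pullback of the generator of $H^j(\R^j,\R^j\setminus0)$. This class vanishes if $e$ has no zeros at all.

Lemma~\ref{lem:cover} is the classical Lusternik--Schnirelmann argument. Karasev~\cite{Kar} uses this argument to prove Lebesgue's covering theorem. Lemma~\ref{lem:one} is a parametrized form of a known consequence of that theorem: a map from a cube to a complex of lower dimension has a fiber meeting two opposite faces (see~\cite{BB}).

\begin{lemma}\label{lem:cover}
Let a compact polyhedron $X$ be covered by finitely many sets $X_a$, either all subpolyhedra or all open. Let $E_a$ be subpolyhedra, and let $c_a\in H^*(X,E_a)$ restrict to zero on $(X_a,X_a\cap E_a)$. Then $\prod_ac_a=0$ in $H^*(X,\bigcup_aE_a)$.
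\end{lemma}

\begin{proof}
After a fine subdivision, an open cover can be shrunk to a cover by subcomplexes. By excision $c_a$ vanishes on $(X_a\cup E_a,E_a)$, so it comes from $H^*(X,X_a\cup E_a)$. The product then comes from $H^*(X,X)=0$.
\end{proof}

\begin{lemma}\label{lem:one}
Let $1\le k<s$, let $(X,E)$ be a finite simplicial pair, and let $e:U\times X\to\R^k$ be continuous with no zeros on $U\times E$. If none of the sets $U_z=\{u:e(u,z)=0\}$ contains a crossing, then $[e(0,\cdot)]=0$ in $H^k(X,E)$.
\end{lemma}

\begin{proof}
Restriction to the $k$-skeleton is injective on $H^k$, so we may assume $\dim X\le k$.

Fix $z\in X$ and $i\in\{1,\dots,k+1\}$. By (F2), $U_z$ is covered by two disjoint open sets $G^0_{z,i},G^1_{z,i}\subset U$, where the first misses the face $u_i=1$ and the second misses the face $u_i=0$. By compactness, $z$ has a neighbourhood $O_z$ such that $U_{z'}\subset G^0_{z,i}\cup G^1_{z,i}$ for all $z'\in O_z$ and all these $i$.

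Subdivide $X$ finely, and then subdivide once more barycentrically. For $i=1,\dots,k+1$, let $\mathcal S_i$ be the family of open stars of the barycentres of the $(i-1)$-dimensional simplices. The stars within one family are disjoint, and all families together cover $X$. For a fine enough subdivision, each star $S$ lies in some $O_{z(S)}$. Define the open sets
\[
T_0=\{e\ne0\},\qquad T_i=\bigcup_{S\in\mathcal S_i}\big(G^0_{z(S),i}\cup G^1_{z(S),i}\big)\times S .
\]
They cover $U\times X$.

Let $F_i\subset U\times X$ be the set where $u_i\in\{0,1\}$, and let $\alpha_i=[u_i-\frac12]\in H^1(U\times X,F_i)$. On $T_i$, the superscript of $G$ defines a locally constant function with values in $\{0,1\}$, which agrees with $u_i$ on $T_i\cap F_i$. The straight homotopy between the two functions shows that $\alpha_i$ restricts to zero on $(T_i,T_i\cap F_i)$. Also, $[e]\in H^k(U\times X,U\times E)$ restricts to zero on $T_0$. Lemma~\ref{lem:cover} gives
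\[
\alpha_1\cdots\alpha_{k+1}\,[e]=0 .
\]
The homotopy $e(tu,z)$ shows that $[e]$ is the pullback of $[e(0,\cdot)]$. By the K\"unneth formula, pulling back and multiplying by $\alpha_1\cdots\alpha_{k+1}$ is injective on $H^k(X,E)$. This proves the claim.
\end{proof}

\begin{lemma}\label{lem:rect}
Let $J$ have the form \eqref{eq:J} with $k<s$. Let $Z\subset\R^n$ be a closed cube such that $J(u,v,\cdot)$ has no zero on $\partial Z$, and has odd Brouwer degree on $Z$, for all $u,v$. Then there are $\mu\in Z$ and crossings $\mathcal A,\mathcal B$ such that $J(u,v,\mu)=0$ for all $(u,v)\in\mathcal A\times\mathcal B$.
\end{lemma}

\begin{proof}
If $k=0$, any zero of $R$ works, so let $k\ge1$. Let $\Pi\subset\R^k$ be a closed cube centred at $0$ whose interior contains $P(U\times Z)$. On $W=Z\times\Pi$, with points $z=(\mu,p)$, put
\[
e_0(z)=R(\mu),\qquad e_1(u,z)=p-P(u,\mu),\qquad e_2(v,z)=p+Q(v,\mu).
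\]
If $n=k$, omit everything with index $0$ below. For $a=1,2$, let $L_a$ be the set of $z$ for which $e_a(\cdot,z)$ has a zero, and let $\Omega_a\subset L_a$ be the set of $z$ for which it vanishes on a crossing. Let $L_0=\Omega_0=\{e_0=0\}$. These sets are closed, by compactness and (F1). A point of $\bigcap_a\Omega_a$ gives the conclusion, so suppose that this intersection is empty.

A point of $\bigcap_aL_a$ has $p\in P(U\times Z)$ and $J(u,v,\mu)=0$ for some $u,v$. It therefore does not lie on $\partial W$. Triangulate $W$ so finely that each closed simplex misses some $\Omega_a$, and each closed simplex of $\partial W$ misses some $L_a$. Let $X_a$ be the union of the simplices that miss $\Omega_a$. Let $E_a\subset X_a$ be the union of the boundary simplices that miss $L_a$. Then $\bigcup_aX_a=W$ and $\bigcup_aE_a=\partial W$.

Set $u=v=0$ in the maps $e_a$, and let $c_a\in H^*(W,E_a)$ be their classes. Each $c_a$ restricts to zero on $(X_a,E_a)$. For $a=0$ this holds because $e_0$ has no zeros on $X_0$, and for $a=1,2$ it is Lemma~\ref{lem:one}. By Lemma~\ref{lem:cover},
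\[
c_0c_1c_2=0\quad\text{in }H^{n+k}(W,\partial W)=\mathbb Z_2 .
\]
This product is the degree modulo $2$ of $(e_0,e_1,e_2)$ at $u=v=0$. An invertible linear change of the target turns that map into $\big(J(0,0,\mu),\,p-P(0,\mu)\big)$. Scaling the last term $P$ down to zero creates no zeros on $\partial W$ and leads to $\big(J(0,0,\mu),p\big)$. This map has odd degree, a contradiction.
\end{proof}

For continuous $f$, let $\Delta(f)$ be the minimum of $\max_{\mathcal A\times\mathcal B}f-\min_{\mathcal A\times\mathcal B}f$ over all pairs of crossings. The minimum exists by (F1). That $\Delta(f)>0$ for generic continuous $f$ also follows from the theory of Bing maps~\cite{Lev}. We use an elementary polynomial version.

\begin{lemma}\label{lem:poly}
For each $q\ge4s$, almost every polynomial $\pi(u,v)$ of degree at most $q$ has $\Delta(\pi)>0$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be this space of polynomials and put $r=2s+1$. Crossings are infinite sets. So if $\Delta(\pi)=0$, then $\pi$ is constant on a grid $\{u^1,\dots,u^r\}\times\{v^1,\dots,v^r\}$ of $r^2$ distinct points. Such grids form an open subset of $\R^{2rs}$. Products of Lagrange polynomials of degree $r-1$ in $u$ and in $v$ show that evaluation on a grid maps $\mathcal P$ onto $\R^{r^2}$. Constancy therefore imposes $r^2-1$ independent linear conditions. The pairs consisting of a grid and a polynomial constant on it form a smooth manifold of dimension
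\[
\dim\mathcal P+2rs-(r^2-1)=\dim\mathcal P-2s .
\]
Its projection to $\mathcal P$ has measure zero.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:lower}.} In the first two steps we find one state that is steady on a whole product of crossings.

\medskip\noindent\textbf{Step 1.} Assume (A1). Take $Z=[-\Lambda,\Lambda]^n$, with all clamped potentials in $(-\Lambda,\Lambda)$. Passivity gives $J_\alpha\le0$ on the face $\mu_\alpha=\Lambda$ and $J_\alpha\ge0$ on the opposite face. For $t>0$, the field $J-t\mu$ points strictly inwards, so it has degree $(-1)^n$. It still has the form \eqref{eq:J}, so Lemma~\ref{lem:rect} applies. Letting $t\to0$ along a subsequence and using (F1), we obtain $\mu,\mathcal A,\mathcal B$ for $J$ itself.

\medskip\noindent\textbf{Step 2.} Assume (A2). Positive capacities do not affect the index, so by (F3) the zero $\mu^\star(x)$ of $J$ has index $(-1)^n$. A zero of nonzero index persists under small changes of $x$. Together with uniqueness, this makes $\mu^\star$ continuous and hence bounded. Lemma~\ref{lem:rect} applies to any cube whose interior contains its range.

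\medskip\noindent\textbf{Step 3.} In either case, the single number $\mathcal R(\mu)$ differs from $f$ by at least $\Delta(f)/2$ somewhere on $\mathcal A\times\mathcal B$. The functional $\Delta$ is $2$-Lipschitz in the uniform norm, so the set $\{\Delta>0\}$ is open. It is dense by the Weierstrass theorem and Lemma~\ref{lem:poly}. This proves the second claim.

For the first claim, take a polynomial $g$ with $\Delta(g)>0$ and put $f=\sin\big(7g/\Delta(g)\big)$. On each connected set $\mathcal A\times\mathcal B$, the argument of the sine covers an interval of length at least $7$, which exceeds a period. Hence $\Delta(f)=2$. \hfill$\square$

\medskip
A network that computes a function satisfies (A2), and $k\le n$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give Eq.~\eqref{eq:main}.

\subsection{One reservoir with a reset}

\begin{proposition}\label{prop:reset}
Let $K\subset\R^d$ be compact, $f:K\to\R$ continuous and $\delta>0$. There are a smooth passive network with one free reservoir, and an initial potential independent of $x$, such that the trajectory converges to a state satisfying Eq.~\eqref{eq:readout} for every $x\in K$.
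\end{proposition}

\begin{proof}
Normalize so that $K\subset[4,\infty)^d$, $|f|\le1$ and $\delta\le1$. Cover $K$ by finitely many closed Euclidean balls of radius $r>0$ about points $x^j\in K$, such that $|f-f(x^j)|<\delta/2$ on the part of $K$ in ball $j$. Choose disjoint closed intervals $T_j$ within $\delta/2$ of $f(x^j)$. Choose a smooth curve $c:\R\to\R^d$ with $c=x^j$ on $T_j$. Choose a smooth $g:\R\to[-r^2,r^2]$ that is negative outside $\bigcup_jT_j$ and attains $r^2$ in each $T_j$.

Let $y$ be the free potential. Input $i$ supplies the current $(x_i-c_i(y))^2+r^2$, and a reference at $-4$ drains the current $g(y)+dr^2\ge0$. Multiply each law by $\vartheta(V)-\vartheta(-V)$. This makes it passive and changes nothing for $|y|\le2$, where
\[
C\dot y=|x-c(y)|^2-g(y).
\]
The right side is positive at $y=-2$. If $x$ lies in ball $j$, it is nonpositive somewhere in $T_j$. So from $y(0)=-2$ the potential rises to the first zero. At a zero we have $g(y)\ge0$, so $y\in T_{j'}$ and $|x-x^{j'}|\le r$ for some $j'$. Hence $|y-f(x)|<\delta$.
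\end{proof}

\section{Derivations for quantum dot networks}\label{app:dots}

\begin{theorem}\label{thm:dots}
Fix $T>0$ and either graph of Appendix~\ref{app:upper}, with arbitrary positive capacities. Every continuous $f:K\to\R^m$ on a compact $K\subset\R^d$ can be computed to every accuracy when each edge, including the reference edges, consists of finitely many dots \eqref{eq:dot} in parallel.
\end{theorem}

\begin{lemma}\label{lem:dots}
Let $I(V)$ be smooth and passive. On any compact square of potentials $(\mu_\alpha,\mu_\beta)$, it is a $C^1$ limit of nonempty finite sums of currents \eqref{eq:dot}.
\end{lemma}

\begin{proof}
Passivity gives $I(0)=0$. On the relevant range we can therefore write $I(V)=VG(V)$, with $G\ge0$ smooth and compactly supported. The function $\omega=-n_F'$ is a positive probability density, and Eq.~\eqref{eq:dot} equals
\begin{equation}\label{eq:dotint}
\gamma\int_{\mu_\beta}^{\mu_\alpha}\omega(a+\lambda V-E)\,dE .
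\end{equation}
Take a continuum of dots indexed by $\xi\in\R$, with a common shift $\lambda>0$, levels $a=-\lambda\xi$ and couplings $\lambda G(\xi)\,d\xi$. Substituting $t=\lambda(V-\xi)-E$, their total current is
\[
\int_{\mu_\beta}^{\mu_\alpha}dE\int_\R dt\;\omega(t)\,G\Big(V-\frac{t+E}\lambda\Big).
\]
Both $G$ and $G'$ are Lipschitz, and $\omega$ has a finite first moment. So this expression and its first derivatives converge uniformly on the square to those of $VG(V)$ as $\lambda\to\infty$. For fixed $\lambda$, the Riemann sums in $\xi$ converge in $C^1$. If such a sum is empty, add one arbitrarily weak dot.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:dots}.} Start from the network of Theorem~\ref{thm:upper}, with co-content $E_x$ and steady state $\mu^\star(x)$. The latter is continuous in $x$ by the implicit function theorem. Choose $\Lambda$ so that all clamped and steady-state potentials lie in $(-\Lambda,\Lambda)$, and put $Z=[-\Lambda,\Lambda]^n$. Replace each edge by dots as in Lemma~\ref{lem:dots}. The net currents become $-\nabla E_x+\zeta_x$, where $\sup_{x\in K}\|\zeta_x\|_{C^1(Z)}$ is as small as we wish.

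\medskip\noindent\textbf{Step 1.} By Eq.~\eqref{eq:dotint}, each current has strictly the sign of its bias. Every cube $[-\Lambda',\Lambda']^n$ with $\Lambda'\ge\Lambda$ is therefore forward invariant. Each free reservoir has an edge to a reference. Hence, along a given trajectory, the largest potential falls at a rate bounded away from zero while it is at least $\Lambda$. The symmetric statement holds for the smallest potential. So every trajectory enters $Z$ and stays there.

\medskip\noindent\textbf{Step 2.} By compactness of $K$, there are $r,c,\beta>0$ with the following properties for all $x\in K$:
\begin{itemize}
\item the ball $B_x$ of radius $r$ about $\mu^\star(x)$ lies in $Z$, and $r<\nu(\delta-\delta')$;
\item the Hessian of $E_x$ is at least $c$ on $B_x$;
\item the set $\{\mu\in Z:E_x\le\min E_x+\beta\}$ lies in $B_x$.
\end{itemize}
On the part of $Z$ where $E_x\ge\min E_x+\beta$, the gradient $\nabla E_x$ is uniformly bounded away from zero. For small $\zeta_x$, the function $E_x$ thus decreases there at a uniform rate along the dynamics of the dot network. Every trajectory eventually remains in $B_x$.

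\medskip\noindent\textbf{Step 3.} Suppose also that $\|\partial_\mu\zeta_x\|\le c/2$. Any two trajectories in the convex set $B_x$ then satisfy
\[
\frac d{dt}\sum_\alpha C_\alpha(\mu_\alpha-\mu'_\alpha)^2\le-c\,|\mu-\mu'|^2 .
\]
Comparing a trajectory with its time shifts shows that it converges to a steady state. The same inequality shows that this state is unique and stable. It lies in $B_x$, so it satisfies Eq.~\eqref{eq:readout}.

Finally, multiplying all couplings by a common factor only rescales time. The weak-coupling condition $\gamma\ll k_BT$ behind Eq.~\eqref{eq:dot} can therefore always be met. \hfill$\square$

\end{document}
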